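# How Often Must Low-Precision Training Recenter? Tight Oracle Bounds for Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Bit centering writes a model as a high-precision offset plus a low-precision delta, so that a high-precision pass over the data is needed only when the offset moves. Its known guarantees require a bit width that grows with the condition number $\kappa$ and the dimension. We determine how often the offset must move at every width $b\ge3$. Our setting is smooth strongly convex minimization in an oracle model: gradients are exact, the points where they are taken have $b$ bits per coordinate, and all other computation is free. The optimal number of recenterings for relative accuracy $\varepsilon$ is

$$\Theta\!\left(1+\frac{\log(1/\varepsilon)}{\log\big(1+(4^b/\kappa)^{p}\big)}\right),$$

with $p=1/2$ for deterministic algorithms and $p=1/3$ for randomized ones. The upper bounds hold in every dimension. The lower bounds hold for arbitrary, adaptively chosen number formats when the dimension is large enough in terms of the parameters and the number of queries. Thus $\frac12\log_2\kappa$ bits is the threshold for recentering only $O(\log(1/\varepsilon))$ times, and at constant width the optimal count grows like $\kappa^{1/3}$. After one random rotation, ordinary fixed-point deltas attain the cube-root rate, given a doubly logarithmic number of extra bits, polynomially more inner steps, and dimension at least logarithmic.

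**Keywords:** low-precision training, bit centering, oracle complexity, acceleration, dithering

## 1. Introduction

A low-precision accelerator is usually attached to a slower host that can compute accurately. *Bit centering* (De Sa et al., 2018; Aberger et al., 2019) divides the work between them by writing the model as

$$w=\underbrace{o}_{\text{offset, set by the host}}+\underbrace{\delta}_{\text{delta, } b \text{ bits per coordinate}}.$$

The host processes the data at $o$ and caches the results. The accelerator then evaluates gradients at many points $o+\delta$. Moving $o$, or *recentering*, invalidates the cache, so the method is useful only if recentering is rare.

The HALP algorithm of those papers reaches accuracy $\varepsilon$ on strongly convex problems with $O(\log(1/\varepsilon))$ recenterings. In dimension $d$, its fixed-point analysis needs about $\log_2(\kappa\sqrt d)$ bits, and its floating-point analysis for linear regression needs about $\log_2(\kappa d)$. With fewer bits the guarantees say nothing, and experiments show the algorithm degrading as $\kappa$ grows. Its authors suggest that this reflects a tradeoff between precision and conditioning.

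This leaves two questions. Does the tradeoff bind every algorithm? And what can be done when the hardware has too few bits? One can always recenter at every step and run Nesterov's method, which takes $O(\sqrt\kappa\log(1/\varepsilon))$ recenterings. It is not evident that a delta of constant width can improve on this by more than a constant factor.

We answer both questions in an oracle model that limits the precision of the points where gradients are taken. Table 1 shows the result. The tradeoff does bind every algorithm. Below the threshold its cost is a cube root, so three bits per coordinate already give a polynomial saving over Nesterov's method. In high dimension, randomness is necessary for this saving.

| Bit width | Deterministic | Randomized |
|---|---|---|
| $4^b\le 2\kappa$ | $(\kappa/4^b)^{1/2}\log(1/\varepsilon)$ | $(\kappa/4^b)^{1/3}\log(1/\varepsilon)$ |
| $4^b\ge 2\kappa$ | $1+\log(1/\varepsilon)/\log(4^b/\kappa)$ | $1+\log(1/\varepsilon)/\log(4^b/\kappa)$ |

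*Table 1: The optimal number of recenterings, up to absolute constants, for $b\ge3$ and sufficiently large dimension (Theorem 3).*

The model treats gradients as exact and does not charge for vector updates. This strengthens the lower bounds. It also means that our algorithms, unlike HALP, update a few high-precision vectors at every step, as master-weight training does (Micikevicius et al., 2018).

The paper is organized around the following results.

- In Section 3, we define the model and state the tradeoff.
- In Section 4, we give the algorithms. The randomized one attains the cube-root rate with $O(\kappa\log(1/\varepsilon))$ single-example inner steps, the same order as HALP.
- In Section 5, we give matching lower bounds. They hold even if each recentering may install an arbitrary set of $2^{bd}$ representable models.
- In Section 6, we obtain the cube-root rate with integer deltas in one randomly rotated basis, using slightly more bits and polynomially more inner steps, when the dimension is at least logarithmic.

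## 2. Related work

The closest work is HALP, which combines bit centering with SVRG (Johnson and Zhang, 2013). The analysis of De Sa et al. (2018) also takes exact gradients at low-precision deltas. Known negative results for low-precision training include noise floors for SGD with stochastic or nearest rounding (Yang et al., 2019; Zamirai et al., 2020) and precision thresholds for SGD in a scaling-law model (Wang and Mahoney, 2026). These concern particular update rules. We know of no earlier lower bound on recenterings that applies to all algorithms. A similar split into a rarely refreshed anchor and a compressed correction is used in federated learning (Dorfman et al., 2023).

Our exponent comes from ball acceleration. Building on Monteiro and Svaiter (2013), Carmon et al. (2020) showed that about $(R/r)^{2/3}$ minimizations over balls of radius $r$ are necessary and sufficient to approach an optimum at distance $R$. Carmon et al. (2023) combined this with randomized smoothing (Duchi et al., 2012) for parallel optimization. Our rule for ending an epoch early is a stochastic relative of the momentum damping of Carmon et al. (2022). We also use subtractive dither (Schuchman, 1964), inexact oracles (Devolder et al., 2014), and online gradient descent (Zinkevich, 2003). The lower bound for ball oracles does not transfer to our setting, because a low-precision format can contain points at every distance from the offset.

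Our hard functions use hidden chains of directions (Nemirovski, 1994; Nesterov, 2004; Woodworth and Srebro, 2016), smoothing by infimal convolution (Guzmán and Nemirovski, 2015), and a variant of the wall function of Bubeck et al. (2019). In parallel lower bounds, the queries of a round are few and are fixed in advance. Here they are chosen adaptively from exponentially many candidates.

Random rotations are a standard tool in quantization (Chee et al., 2023; Feng et al., 2026). Section 6 also draws on lattice smoothing (Micciancio and Regev, 2007), the difficulty of detecting hidden discrete structure (Diakonikolas et al., 2017; Bruna et al., 2021), and noise addition for adaptive queries (Dwork et al., 2015).

## 3. Counting Recenterings

In this section, we define the class of algorithms and state the main theorem.

### 3.1 Notation

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$. The minimizer is $w^*$, the minimum is $f^*$, and norms are Euclidean.

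**Assumption 1** *Each $f_i$ is convex with $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex. The algorithm is given $L$, $\mu$, a point $w_0$, and a positive number $\Gamma_0\ge f(w_0)-f^*$.*

We write $\kappa=L/\mu$, and call $w$ an *$\varepsilon$-solution* if $f(w)-f^*\le\varepsilon\Gamma_0$. Throughout, $\kappa\ge17$, $b\ge3$ and $0<\varepsilon\le1/100$. Constants in asymptotic notation are absolute, and we have not optimized them.

**Definition 2 ($b$-bit algorithm)** *A $b$-bit algorithm runs in epochs. At the start of an epoch it fixes a list of sets $C_1,\dots,C_T\subset\mathbb R^d$, each with at most $2^{bd}$ points. At step $t$ it picks $q_t\in C_t$ and learns $f_i(q_t)$ and $\nabla f_i(q_t)$ for any examples $i$ it asks for. Every choice may depend on all earlier answers, and on random coins if the algorithm is randomized. An epoch may be ended early. The output is any point of $\mathbb R^d$. The number of steps is the total length of the lists.*

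Each epoch is one recentering. Both epochs and steps are counted in the worst case.

A high-precision evaluation at the offset is a step whose set has one point. An offset plus a $b$-bit delta is one choice of $C_t$, so an outer iteration of fixed-point HALP is two epochs. The definition also allows floating-point deltas, preconditioned grids and learned codebooks. A scale factor chosen during an epoch counts toward the $bd$ bits.

### 3.2 The Tradeoff

For $p>0$, let

$$K_p=1+\frac{\log(1/\varepsilon)}{\log\big(1+(4^b/\kappa)^p\big)}.$$

**Theorem 3** *Consider finding an $\varepsilon$-solution under Assumption 1, with probability at least $2/3$ if the algorithm is randomized.*

*(a) In every dimension, a deterministic $b$-bit algorithm does this in $O(K_{1/2})$ epochs, and a randomized one does it in $O(K_{1/3})$ epochs. Both use $O(\kappa\log(1/\varepsilon))$ steps.*

*(b) Every deterministic $b$-bit algorithm with at most $Q$ steps needs $\Omega(K_{1/2})$ epochs if $d\ge(b+2)(2Q+\sqrt\kappa)$.*

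*(c) Every randomized $b$-bit algorithm with at most $Q$ steps needs $\Omega(K_{1/3})$ epochs if $d\ge\mathrm{poly}(\kappa,2^b,1/\varepsilon)\log(2Q)$, for a fixed polynomial.*

In particular, $O(\log(1/\varepsilon))$ epochs are achievable in high dimension exactly when $b\ge\frac12\log_2\kappa-O(1)$.

The obstruction comes from nonlinearity of the gradient. A quadratic is determined by its gradients at $d+1$ fixed points, so it can be minimized in one epoch with $d+1$ steps. Part (c) holds even with far more steps than this.

## 4. Learning with Few Recenterings

In this section, we give one algorithm and analyze it with two kinds of rounding.

**Where the exponents come from.** Suppose the current objective gap is $\Gamma$, so the optimum is within about $R=\sqrt{\Gamma/\mu}$. A $b$-bit grid with rounding error $\Delta$ covers a ball of radius $r\approx2^b\Delta$ and perturbs the objective by about $L\Delta^2$. Ball acceleration halves the gap in about $1/\theta=(R/r)^{2/3}$ epochs.

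With nearest rounding, the perturbations of different epochs add up. We then need $L\Delta^2\lesssim\theta\Gamma$, which gives $\theta\approx(4^b/\kappa)^{1/2}$. With dithering, all epochs see the same smoothed convex function, so the perturbation is paid once. Then $L\Delta^2\lesssim\Gamma$ suffices, which gives $\theta\approx(4^b/\kappa)^{1/3}$.

### 4.1 Accelerated Bit Centering

Algorithm 1 places each offset by a momentum step and runs projected SGD on the delta. It ends an epoch as soon as the summed gradient is large. The scale $\Gamma$ is a running guess of the gap, which is doubled when too many epochs end in this way. The routine $\mathrm{Grad}(o,\delta)$ rounds the delta and returns a gradient estimate.

> **Algorithm 1** ABC: Accelerated Bit Centering
>
> **given:** $\theta\in(0,1]$, number of stages $J$, routine $\mathrm{Grad}$.
>
> Set $\alpha=\theta/(1024L)$, $T=\lceil2^{18}\kappa\theta\rceil$, $\tilde w\leftarrow w_0$, $\Gamma\leftarrow\Gamma_0$.
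>
> **for** each of $J$ stages:
>
> 1. Set $r=\sqrt{2\theta^3\Gamma/\mu}$, $\bar S=\mu rT/(2\theta^2)$, and $x\leftarrow z\leftarrow\tilde w$.
> 2. **for** each of $\lceil256/\theta\rceil$ epochs:
>    - *Recenter:* set $o\leftarrow(1-\theta)x+\theta z$, evaluate all examples at $x$ and $o$, and record $x$.
>    - Set $\delta_1\leftarrow0$ and $S\leftarrow0$.
>    - **for** $t=1,\dots,T$:
>      - Set $g_t\leftarrow\mathrm{Grad}(o,\delta_t)$, $S\leftarrow S+g_t$, $\tau\leftarrow t$.
>      - Let $\delta_{t+1}$ be the projection of $\delta_t-\alpha g_t$ onto $\{\|\delta\|\le r\}$.
>      - If $\|S\|\ge\bar S$, call the epoch *saturated* and leave this loop.
>    - Set $x\leftarrow(1-\frac\tau T)x+\frac1T\sum_{t\le\tau}(o+\delta_t)$ and $z\leftarrow z-\frac{\theta}{\mu T}S$.
> 3. Let $\tilde w$ be the point recorded in this stage with the least value of $f$.
> 4. Double $\Gamma$ if at least half of the stage's epochs were saturated. Otherwise halve it.
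>
> **return** $\tilde w$

**Assumption 4** *For each stage there is a convex $F$ with $f\le F\le f+\Gamma/512$ and the following property. Let $G=f(\tilde w)-f^*$, $y=o+\delta$ and $g=\mathrm{Grad}(o,\delta)$. Conditionally on the past, for all $y'$,*

$$F(y')\ge F(y)+\langle\mathbf E[g],y'-y\rangle-\frac{\theta\Gamma}{512},\qquad \mathbf E\|g\|^2\le4L\big(F(y)-f^*+G+\Gamma\big).$$

**Theorem 5** *Under Assumptions 1 and 4, the output of ABC satisfies*

$$\mathbf E[f(\tilde w)-f^*]\le(3/4)^J\,\Gamma_0 .$$

*It uses $J\lceil256/\theta\rceil$ epochs and $O(J(\kappa+1/\theta))$ calls to* $\mathrm{Grad}$.

All proofs are in Appendix A. The rule that ends an epoch is a stopping time, so it introduces no bias. This is why the bound needs no line search and loses no logarithmic factor.

### 4.2 Nearest Rounding and Dithering

Both routines use a grid of spacing $h$, whose rounding error is at most $\Delta=h\sqrt d/2$.

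- **Nearest rounding.** Set $\Delta^2=\theta\Gamma/(256L)$. Let $q$ be a point of $o+h\mathbb Z^d$ nearest to $o+\delta$, and return $\nabla f(q)$.
- **Dithering.** Set $\Delta^2=\Gamma/(256L)$. At the start of the epoch, draw $u_1,\dots,u_T$ independently and uniformly from $[0,1)^d$. At step $t$, let $q$ be the point of $o+h(u_t+\mathbb Z^d)$ nearest to $o+\delta$. Sample $i$ uniformly and return $\nabla f_i(q)-\nabla f_i(\tilde w)+\nabla f(\tilde w)$.

**Theorem 6** *Suppose Assumption 1 holds, and let $\theta=\min\{1,(2^{-14}4^b/\kappa)^p\}$, where $p=1/2$ for nearest rounding and $p=1/3$ for dithering. Then Assumption 4 holds and ABC is a $b$-bit algorithm.*

Here $b$ is the average number of bits per coordinate needed to name the grid point. Section 6 treats the stricter case of fixed-width integers with no per-step dither.

### 4.3 Above the Threshold

When $4^b$ is much larger than $\kappa$, one epoch can gain many digits.

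**Theorem 7** *Suppose Assumption 1 holds and $4^b\ge2^{20}\kappa$. Given $\tilde w$ and $\Gamma\ge f(\tilde w)-f^*$, one deterministic epoch of $O(\kappa\log(4^b/\kappa))$ steps finds a point with gap at most $800\kappa\Gamma/4^b$.*

## 5. Lower Bounds for General Formats

In this section, we show that no choice of format improves these rates by more than a constant.

The hard function hides orthonormal directions $v_1,\dots,v_m$ in a chain. To discover $v_{t+1}$, an algorithm must query a point that has moved along $v_t$ while staying close to the hidden subspace. The sets of epoch $t$ are fixed before $v_t$ is known, and $2^{bd}$ points cannot approximate a random direction to an angle much below $2^{-b}$. A wall around the subspace therefore masks the next link at every representable point.

Let $k=2$ for deterministic algorithms and $k=3$ for randomized ones. Let $\rho\in(0,1)$ be the unique solution of

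$$288\cdot4^b\rho^2=(\kappa-1)(1-\rho)^k. \tag{1}$$

For a number of epochs $K\ge0$, define

$$\gamma=1-\rho,\quad m=K+\lceil1/\gamma\rceil,\quad\lambda=\kappa-1,\quad M=2^{b+1},\quad A=6\rho M,$$

$$a=\rho(2-\rho),\quad c_j=\rho^j/\gamma,\quad\eta_j=\gamma\rho^j,\quad\omega=\gamma^2\rho^m/(12M).$$

Write $y_j(x)=\langle v_j,x\rangle$ and $y_0\equiv1$. The links of the chain are

$$\ell_j(x)=a\,y_{j-1}(x)-y_j(x)-\eta_j .$$

For seminorms $Z_j$ (the walls), set

$$\psi(x)=\sum_{j=1}^mc_j\max\Big\{0,\ \ell_j(x),\ AZ_j(x)-\frac{\eta_j}2\Big\}, \tag{2}$$

$$f(x)=\min_p\Big\{\psi(p)+\frac\lambda2\|p-x\|^2\Big\}+\frac12\|x\|^2 . \tag{3}$$

The first term of $f$ is a Moreau envelope, so it is convex with $\lambda$-Lipschitz gradient. Taking every $f_i=f$, we have $\mu=1$ and $L=\kappa$. We use $w_0=0$ and $\Gamma_0=\rho^2/\gamma$.

**Theorem 8** *Consider a $b$-bit algorithm with at most $K$ epochs and at most $Q\ge1$ steps. Suppose that either*

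*(a) it is deterministic, $k=2$, and $d\ge(b+2)(Q+m)$; or*

*(b) it is randomized, $k=3$, and $d\ge4\omega^{-2}\ln(100Qm)$.*

*Then some function of the form (3) satisfies Assumption 1 and forces the output $\hat w$ to obey*

$$f(\hat w)-f^*\ge\rho^{2K}\Gamma_0/8 .$$

*In case (b), this holds with probability at least $9/10$.*

The two exponents come from the walls. Against a deterministic algorithm, each link gets its own wall, placed in the span of one epoch's queries. These walls are mutually orthogonal. Against a randomized algorithm the queries cannot be anticipated, so all links share one wall and their slopes add. This costs the extra factor $1/\gamma$ in (1).

## 6. The Cube-Root Rate with Fixed-Point Deltas

Dithering shifts the grid by a new real vector at every step, which fixed-point hardware cannot do directly. In this section, we replace it with one random change of basis.

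Draw a uniformly random orthogonal matrix $U$ and a uniform $u\in[0,1)^d$, once for the whole run. For a parameter $s$, set

$$\sigma^2=\frac{\Gamma}{256Ld},\qquad h=\frac\sigma s,\qquad\nu^2=\frac{L\Gamma}d .$$

In each epoch the host works at the offset $o'=o+hUu$. The routine $\mathrm{Grad}(o,\delta)$ is as follows.

1. Let $c=U^T\delta/h$. Draw $n\in\mathbb Z^d$ with independent coordinates, where $\Pr[n_j=l]\propto\exp(-(l+u_j-c_j)^2/(2s^2))$.
2. Sample $i$ uniformly and form $\nabla f_i(o'+hUn)-\nabla f_i(o')+\nabla f(o')$.
3. Average $Q_1$ independent repetitions to obtain $\hat g$. Return $\hat g+\nu\zeta$, where $\zeta$ is a fresh standard Gaussian vector.

The run is declared a failure if some $|n_j|\ge2^{b-1}$. Otherwise every delta is a scaled vector of $b$-bit integers in the basis $U$.

**Theorem 9** *There is an absolute constant $C$ with the following property. Suppose Assumption 1 holds, let $\Lambda=\ln(d\kappa\ln(1/\varepsilon))$, and suppose that $d\ge C\Lambda$ and $2^b\ge C\Lambda$. For suitable $\theta,J,s,Q_1$, ABC with this routine returns an $\varepsilon$-solution with probability at least $2/3$. It uses*

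$$O\Big(\big(1+(\kappa\Lambda^2/4^b)^{1/3}\big)\log(1/\varepsilon)\Big)$$

*epochs and $O(d\kappa^3\log^2(1/\varepsilon))$ single-example inner steps.*

So about $\log_2\Lambda$ extra bits recover the epoch count of dithered ABC. The rotation makes an average over the grid almost equal to a Gaussian average. The added noise prevents the trajectory from adapting to $U$.

## 7. Conclusion

For smooth strongly convex problems with exact gradients at $b$-bit points, we determined the number of recenterings up to constant factors in high dimension. The relationship between precision and conditioning suggested by HALP holds for every algorithm in this model, with threshold $\frac12\log_2\kappa$. Below the threshold, each missing bit multiplies the optimal rate of recentering by $2$ for deterministic algorithms and by $2^{2/3}$ for randomized ones.

Our upper bounds do not cover biased arithmetic errors inside the gradient computation, or optimizer state stored in low precision. It also remains open whether fixed-point deltas can attain the cube-root rate with $O(\kappa\log(1/\varepsilon))$ inner steps.

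## Appendix A. Proofs

We begin with two standard geometric facts.

**Lemma 10** *Let $v$ be uniform on the unit sphere of $\mathbb R^D$, with $D\ge2$, and let $e$ be a unit vector. For $t>0$,*

$$\Pr[|\langle v,e\rangle|>t]\le2\exp(-Dt^2/2),\qquad\Pr[\sin\angle(v,e)\le t]\le t^{D-1}.$$

*In particular, for every $x\in\mathbb R^D$,*

$$\Pr\big[|\langle v,x\rangle|>M\|x-\langle v,x\rangle v\|\big]\le M^{-(D-1)}.$$

**Proof** The first bound is Lemma 2.2 of Ball (1997). The sine has density proportional to $u^{D-2}(1-u^2)^{-1/2}$ on $[0,1]$. For $t\le1$, substitute $u=tu'$ in the integral over $[0,t]$ and use $(1-t^2u'^2)^{-1/2}\le(1-u'^2)^{-1/2}$. This gives the second bound. The last event implies that the sine is below $1/M$. ■

**Lemma 11** *Let $\Delta=h\sqrt d/2$ and $r\le2^b\Delta/5$. A translate of $h\mathbb Z^d$ has at most $2^{bd}$ points in any ball of radius $r+\Delta$.*

**Proof** The cubes of side $h$ centered at these points have disjoint interiors and lie in a ball of radius $r+2\Delta$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. So the count is at most

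$$\Big(\sqrt{2\pi e}\,\Big(\frac r{2\Delta}+1\Big)\Big)^d\le\big(4.14\,(2^b/10+1)\big)^d\le2^{bd},$$

where the last step uses $b\ge3$. ■

### A.1 Upper Bounds

**Proof of Theorem 5** Fix a stage and let $D=F-f^*\ge0$. A superscript $+$ denotes a value after an update.

*One epoch.* Condition on the state at the start of the epoch. Let $y_t=o+\delta_t$ and $y'=(1-\theta)x+\theta w^*$, so that $y_t-y'=\delta_t+\theta(z-w^*)$. Let $\bar g_t$ be the mean of $g_t$ given the earlier steps. Assumption 4, convexity, and $D(w^*)\le\Gamma/512$ give

$$D(y_t)\le(1-\theta)D(x)+\frac{\theta\Gamma}{256}+\langle\bar g_t,\ \delta_t+\theta(z-w^*)\rangle .$$

The event $\{t\le\tau\}$ is determined before step $t$. We may therefore sum over $t\le\tau$, take expectations, and replace $\bar g_t$ by $g_t$. With $Y=\frac1T\sum_{t\le\tau}D(y_t)$,

$$\mathbf E[Y]\le(1-\theta)D(x)\,\mathbf E\Big[\frac\tau T\Big]+\frac{\theta\Gamma}{256}+\frac1T\mathbf E\Big[\sum_{t\le\tau}\langle g_t,\delta_t\rangle+\theta\langle S,z-w^*\rangle\Big]. \tag{4}$$

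For $\|e\|\le r$, nonexpansiveness of the projection gives

$$2\alpha\langle g_t,\delta_t-e\rangle\le\|\delta_t-e\|^2-\|\delta_{t+1}-e\|^2+\alpha^2\|g_t\|^2.$$

Summing, and choosing $e$ with $\langle S,e\rangle=-r\|S\|$, we get

$$\sum_{t\le\tau}\langle g_t,\delta_t\rangle\le-r\|S\|+\frac{r^2}{2\alpha}+\frac\alpha2\sum_{t\le\tau}\|g_t\|^2 . \tag{5}$$

The update of $z$ gives

$$\frac\theta T\langle S,z-w^*\rangle=\frac\mu2\|z-w^*\|^2-\frac\mu2\|z^+-w^*\|^2+\frac{\theta^2\|S\|^2}{2\mu T^2}. \tag{6}$$

The stopping rule ensures $\|S\|\le\bar S+\|g_\tau\|$. Multiplying by $\|S\|$ and using $2\|S\|\|g_\tau\|\le\|S\|^2+\|g_\tau\|^2$ gives $\|S\|^2\le2\bar S\|S\|+\|g_\tau\|^2$. Since $\theta^2/(\mu T)\le\alpha$,

$$\frac{\theta^2\|S\|^2}{2\mu T^2}\le\frac{r\|S\|}{2T}+\frac\alpha{2T}\|g_\tau\|^2 . \tag{7}$$

Let $\beta=4\alpha L=\theta/256$. Our parameters and Assumption 4 give

$$\frac{r^2}{2\alpha T}\le\frac{\theta\Gamma}{256},\qquad\frac\alpha T\,\mathbf E\sum_{t\le\tau}\|g_t\|^2\le\beta\big(\mathbf E[Y]+G+\Gamma\big).$$

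Convexity gives $D(x^+)\le(1-\tau/T)D(x)+Y$. Define

$$\Phi=(1-\beta)D(x)+\frac\mu2\|z-w^*\|^2.$$

Combining these bounds with (4)–(7),

$$\mathbf E\Big[\Phi^++\frac{r\|S\|}{2T}+(\theta-\beta)\frac\tau TD(x)\Big]\le\Phi+\frac{\theta(G+3\Gamma)}{256}. \tag{8}$$

*One stage.* Let $G^+$ be the gap of the new $\tilde w$. Then $G^+\le G$, and $G^+\le D(x)$ for every recorded $x$.

In a saturated epoch, $r\|S\|/(2T)\ge\mu r^2/(4\theta^2)=\theta\Gamma/2$. In any other epoch $\tau=T$, so the third term on the left of (8) is at least $\theta G^+/2$. At the start of the stage, strong convexity gives $\Phi\le2G+\Gamma/512$.

Let $I$ indicate that at least half of the epochs are saturated. Sum (8) over the stage and divide by $\theta\lceil256/\theta\rceil/4\ge64$. This gives

$$\mathbf E\big[I\Gamma+(1-I)G^+\big]\le\frac{2G+\Gamma/512}{64}+\frac{G+3\Gamma}{64}\le\frac{G+\Gamma}{16}. \tag{9}$$

*All stages.* Let $\Psi=\Gamma+G^2/\Gamma$. If $I=1$, then $\Psi^+\le\Psi/2+2\Gamma$. If $I=0$, then $\Psi^+\le\Psi/2+2GG^+/\Gamma$. In both cases,

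$$\Psi^+\le\frac\Psi2+\frac{2(G+\Gamma)}\Gamma\big(I\Gamma+(1-I)G^+\big).$$

By (9), $\mathbf E[\Psi^+]\le\Psi/2+(G+\Gamma)^2/(8\Gamma)\le\frac34\Psi$. Initially $\Psi\le2\Gamma_0$, and always $G\le\Psi/2$. This proves the rate. A stage makes at most $\lceil256/\theta\rceil T=O(\kappa+1/\theta)$ calls. ■

**Proof of Theorem 6** For nearest rounding, take $F=f$ and $g=\nabla f(q)$. Convexity and smoothness give

$$f(y')\ge f(q)+\langle g,y'-q\rangle,\qquad f(y)\le f(q)+\langle g,y-q\rangle+L\Delta^2/2 .$$

Subtracting proves the first condition of Assumption 4, because $L\Delta^2/2=\theta\Gamma/512$. The second follows from

$$\|g\|^2\le2\|\nabla f(y)\|^2+2L^2\Delta^2\le4L(f(y)-f^*)+L\Gamma.$$

For dithering, $\delta_t$ and the event $\{t\le\tau\}$ do not depend on $u_t$, so we may treat $u_t$ as revealed at step $t$. Given the past, $\xi=q-y$ is then uniform on $[-h/2,h/2]^d$. Take $F(y)=\mathbf E[f(y+\xi)]$. This function is convex and satisfies $f\le F\le f+L\Delta^2/2=f+\Gamma/512$. Also $\mathbf E[g]=\nabla F(y)$, which gives the first condition.

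Under Assumption 1, Johnson and Zhang (2013, proof of Theorem 1) show that

$$\mathbf E_i\|\nabla f_i(q)-\nabla f_i(\tilde w)+\nabla f(\tilde w)\|^2\le4L\big(f(q)-f^*+G\big).$$

Averaging over $q$ gives the second condition.

In both cases, the list of an epoch consists of $\{x\}$, $\{o\}$, and, for each $t$, the grid points within $r+\Delta$ of $o$. The first epoch of a stage supplies the gradients at $\tilde w$. The condition $r\le2^b\Delta/5$ of Lemma 11 reads $\theta^2\le4^b/(12800\kappa)$ for nearest rounding and $\theta^3\le4^b/(12800\kappa)$ for dithering. Our choice of $\theta$ satisfies it. ■

**Proof of Theorem 7** Let $R^2=2\Gamma/\mu$ and $\Delta=10R/2^b$, so that $\|\tilde w-w^*\|\le R$. By Lemma 11, we may use all points of $\tilde w+h\mathbb Z^d$ within $2R+\Delta$ of $\tilde w$, where $h=2\Delta/\sqrt d$.

Start at $x=\tilde w$. Repeatedly round $x$ to a nearest grid point $q$ and set $x^+=x-g/(2L)$, where $g=\nabla f(q)$. Stop if $\|x-\tilde w\|>2R$, or after

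$$T'=1+\big\lceil8\kappa\ln\big(1+R^2/(4\kappa\Delta^2)\big)\big\rceil=O(\kappa\log(4^b/\kappa))$$

steps. Return the best $q$.

Smooth convexity gives $\langle g,q-w^*\rangle\ge f(q)-f^*+\|g\|^2/(2L)$. Also $\langle g,q-x\rangle/L\le\|g\|^2/(4L^2)+\Delta^2$. Hence

$$\|x^+-w^*\|^2\le\|x-w^*\|^2-\frac{f(q)-f^*}L+\Delta^2 .$$

Suppose every query has gap above $4L\Delta^2$. Then each step decreases $\|x-w^*\|^2$ by at least

$$\frac{f(q)-f^*}{2L}+\Delta^2\ge\frac{\|q-w^*\|^2}{4\kappa}+\Delta^2\ge\frac{\|x-w^*\|^2+4\kappa\Delta^2}{8\kappa}.$$

So $x$ stays within $R$ of $w^*$, and all $T'$ steps are taken. The quantity $\|x-w^*\|^2+4\kappa\Delta^2$ contracts by $1-1/(8\kappa)$ at each step. It would end below $4\kappa\Delta^2$, which is impossible. Some query therefore has gap at most $4L\Delta^2=800\kappa\Gamma/4^b$. ■

### A.2 Lower Bounds

Equation (1) says that $\lambda=2A^2/\gamma^k$. We also have $\lambda\ge4/\gamma^2$. This follows from $\lambda\ge16$ when $\gamma\ge1/2$, and from $A\ge3M$ otherwise. Since $a\le2\rho$,

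$$ac_t/\lambda\le\eta_{t+1}/2 . \tag{10}$$

Call the minimizing $p$ in (3) the *proximal point* of $x$. It is characterized by $\lambda(x-p)\in\partial\psi(p)$, and $\nabla f(x)=\lambda(x-p)+x$. Thus $p$ and $\psi(p)$ determine the oracle's answer at $x$.

**Lemma 12** *Let $p^*=\sum_j\rho^jv_j$, and suppose $AZ_j(p^*)\le\eta_j/2$ for all $j$. Then $w^*=\frac\lambda{\lambda+1}p^*$ and $f(0)-f^*\le\Gamma_0$. Moreover,*

$$\sum_{j>K}y_j(w^*)^2\ge\rho^{2K}\Gamma_0/3 .$$

**Proof** Every $\ell_j$ vanishes at $p^*$, so $\psi(p^*)=0$. Let $\pi_j=\sum_{i=j}^ma^{i-j}\rho^i$ and $\pi_{m+1}=0$. Since $a\le1$, we have $0\le\pi_j\le c_j$. Also $\pi_j-a\pi_{j+1}=\rho^j$, so $\sum_j\pi_j\nabla\ell_j=-p^*$.

Put $w=\frac\lambda{\lambda+1}p^*$. Then

$$\psi(x)\ge\frac\lambda{\lambda+1}\sum_j\pi_j\ell_j(x)=-\langle w,x-p^*\rangle .$$

Hence $\lambda(w-p^*)=-w\in\partial\psi(p^*)$. So $p^*$ is the proximal point of $w$, and $\nabla f(w)=0$.

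Next, $f\ge0$ and $f(0)\le\psi(0)=c_1\ell_1(0)=\rho^2/\gamma=\Gamma_0$. Finally, $\rho^{2(m-K)}\le e^{-2}$ and $1-\rho^2\le2\gamma$. The tail sum is therefore at least $(16/17)^2(1-e^{-2})\rho^{2K}\Gamma_0/2\ge\rho^{2K}\Gamma_0/3$. ■

**Proof of Theorem 8(a)** We construct the function while the algorithm runs.

*Construction.* Start with $H_0=V_0=\{0\}$. When the sets of epoch $t$ are announced, choose a unit vector $v_t\perp H_{t-1}$ such that

$$|y_t(x)|\le M\|P_tx\|\quad\text{for every point $x$ of those sets}, \tag{11}$$

where $P_t$ projects onto $(H_{t-1}+\mathbb Rv_t)^\perp$. After the epoch, let $V_t$ be the span of $P_tx$ over its queries $x$, and let $H_t=H_{t-1}\oplus\mathbb Rv_t\oplus V_t$.

Such a $v_t$ exists. We have $\dim H_{t-1}\le Q+K-1$, so by Lemma 10 a random choice fails with probability at most

$$Q\,2^{bd}M^{-(d-Q-K)}=Q\,2^{(b+1)(Q+K)-d}<1.$$

After epoch $K$, choose orthonormal $v_{K+1},\dots,v_m$ orthogonal to $H_K$ and to $\hat w$. Set $V_j=\{0\}$ for $j>K$. Let $Z_j(x)$ be the norm of the projection of $x$ onto $V_{j-1}$.

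During epoch $t$, answer according to (3) with $\psi$ replaced by

$$\psi_t(x)=\big(\text{the first $t$ terms of (2)}\big)+c_{t+1}\max\{0,\ A\|P_tx\|-\eta_{t+1}/2\}.$$

This uses only objects that are already defined.

*Consistency.* Let $x$ be a query of epoch $t$, let $p$ be its proximal point for $\psi_t$, and put $z=\|P_tp\|$. The first $t$ terms depend only on $(I-P_t)x$, and the last term is a radial function of $P_tx$. So $P_tp$ is a multiple of $P_tx$, and both $x$ and $p$ lie in $H_t$.

Subgradients of the last term at $p$ vanish unless $\eta_{t+1}\le2Az$. In that case their norm is at most

$$Ac_{t+1}=A\eta_{t+1}/\gamma^2\le2A^2z/\gamma^2=\lambda z .$$

Hence $\|P_tx\|\le2z$.

Only the $t$-th term of $\psi_t$ depends on $y_t$, and its slope in $y_t$ is at least $-c_t$. By (11),

$$y_t(p)\le y_t(x)+c_t/\lambda\le2Mz+c_t/\lambda.$$

Since $y_{t+1}(p)=0$, inequality (10) gives $\ell_{t+1}(p)\le Az-\eta_{t+1}/2$. Also $Z_{t+1}(p)=z$, and all later terms of $\psi$ vanish at $p$. Therefore $\psi(p)=\psi_t(p)$.

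Let $\Pi$ project onto $H_t$. For every $w$,

$$\psi(w)\ge\psi_t(\Pi w)\ge\psi_t(p)+\lambda\langle x-p,\Pi w-p\rangle=\psi(p)+\lambda\langle x-p,w-p\rangle .$$

So $p$ is also the proximal point for $\psi$, and every answer agrees with the final $f$.

*The error.* All walls vanish at $p^*$, so Lemma 12 applies. Since $y_j(\hat w)=0$ for $j>K$,

$$f(\hat w)-f^*\ge\tfrac12\|\hat w-w^*\|^2\ge\rho^{2K}\Gamma_0/6 . \qquad ■$$

**Proof of Theorem 8(b)** Fix the algorithm's coins and draw $v_1,\dots,v_m$ as a uniformly random orthonormal frame. It suffices to prove the bound with probability $9/10$ over the frame, since averaging then gives one fixed hard function.

*Construction.* Let $P_t$ project onto the orthogonal complement of $v_1,\dots,v_t$. Define

$$Z^{(t)}(x)=\max\big\{\langle u,x\rangle:\ \|u\|\le1,\ \ |\langle u,v_i\rangle|\le\omega\text{ for all }i\le t\big\}.$$

Then $Z^{(m)}\le Z^{(t)}$ and $\|P_tx\|\le Z^{(t)}(x)$. Use $Z_j=Z^{(m)}$ for every $j$ in (2). Since $AZ^{(m)}(p^*)\le A\omega\rho/\gamma\le\eta_m/2$, Lemma 12 applies.

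Obtain $\psi_t$ from $\psi$ by replacing $Z^{(m)}$ with $Z^{(t)}$, and by deleting $\ell_j$ from the $j$-th maximum for every $j>t$. This function depends only on $v_1,\dots,v_t$. Consider the *simulated run*, in which epoch $t$ is answered using $\psi_t$.

*Three likely events.* In the simulated run, consider the following conditions.

1. Inequality (11), with the present $P_t$, holds in every epoch.
2. For every query $x$ of epoch $t$, with proximal point $p$ for $\psi_t$, we have $|\langle v_j,e\rangle|\le\omega\|P_te\|$ for all $j>t$ and both $e\in\{p,x-p\}$.
3. The output satisfies $\langle P_K\hat w,P_Kw^*\rangle\le\frac12\|P_K\hat w\|\,\|P_Kw^*\|$.

The sets of epoch $t$ depend only on $v_1,\dots,v_{t-1}$. Its queries and their proximal points depend only on $v_1,\dots,v_t$. Given $v_1,\dots,v_K$, the output is fixed and $P_Kw^*$ has a uniform direction in the range of $P_K$. By Lemma 10, the three failure probabilities are at most

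$$Q\,2^{(b+1)m-d},\qquad4Qm\,e^{-(d-m)\omega^2/2},\qquad2e^{-(d-m)/8}.$$

Since $\rho^{-2m}\ge e^{2m\gamma}\ge2m\gamma$, we have $\omega^{-2}\ge288M^2m$, and so $d\ge2(b+1)m$. The assumption on $d$ makes the three bounds at most $0.01$, $0.04$ and $0.02$. Assume from now on that all three conditions hold.

*Consistency.* Let $x$ be a query of epoch $t$, let $p$ be its proximal point for $\psi_t$, and put $z=Z^{(t)}(p)$. The subdifferential rules for sums and maxima give

$$\lambda(x-p)=\sum_{j\le t}c_j\beta_j\nabla\ell_j+Bu,\qquad B=A\sum_{j\le m}c_j\chi_j . \tag{12}$$

Here $(1-\beta_j-\chi_j,\beta_j,\chi_j)$ are convex weights on the pieces of the $j$-th maximum. They are supported on pieces active at $p$, and $\beta_j=0$ for $j>t$. The vector $u$ is a maximizer in the definition of $Z^{(t)}(p)$. One vector serves all $j$ because the set of maximizers is convex.

If $\chi_j>0$, then $\eta_j\le2Az$. Summing the geometric series,

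$$B\le\frac A{\gamma^2}\sum_{j:\,\eta_j\le2Az}\eta_j\le\frac{2A^2z}{\gamma^3}=\lambda z .$$

Applying $P_t$ to (12) gives $\|P_tx\|\le\|P_tp\|+B/\lambda\le2z$. Taking the inner product of (12) with $v_t$ and using condition 1 gives

$$y_t(p)\le(2M+\omega)z+c_t/\lambda .$$

Condition 2 gives $|y_j(p)|\le\omega z$ for $j>t$. Using (10), $a\le\min\{1,2\rho\}$ and $\omega\le\rho M$, we obtain

$$\ell_{t+1}(p)\le(4\rho M+2\omega)z-\eta_{t+1}/2\le Az-\eta_{t+1}/2 .$$

For $j>t+1$, we have $\ell_j(p)\le2\omega z-\eta_j\le Az-\eta_j/2$. So restoring the deleted links does not increase the value at $p$. Since $Z^{(m)}\le Z^{(t)}$, it follows that $\psi(p)\le\psi_t(p)$.

If $B>0$, then (12) gives $P_tu=\lambda P_t(x-p)/B$. By condition 2, $|\langle u,v_j\rangle|\le\omega$ also holds for $j>t$, so $\langle u,\cdot\rangle\le Z^{(m)}$. If $B=0$, all $\chi_j$ vanish. In either case the affine function

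$$w\mapsto\sum_jc_j\Big(\beta_j\ell_j(w)+\chi_j\big(A\langle u,w\rangle-\eta_j/2\big)\Big)$$

lies below $\psi$. Its value at $p$ is $\psi_t(p)$, and its gradient is $\lambda(x-p)$.

Therefore $\psi(p)=\psi_t(p)$, and $p$ is the proximal point for $\psi$. By induction over the steps, the real run equals the simulated run.

*The error.* By condition 3 and Lemma 12,

$$f(\hat w)-f^*\ge\tfrac12\|P_K\hat w-P_Kw^*\|^2\ge\tfrac38\|P_Kw^*\|^2\ge\rho^{2K}\Gamma_0/8 . \qquad ■$$

**Proof of Theorem 3** For (a), first suppose $4^b<2^{20}\kappa$. Apply Theorems 5 and 6 with $J=\lceil\log_{4/3}(3/\varepsilon)\rceil$, followed by Markov's inequality in the randomized case. The epoch count is $O((\kappa/4^b)^p\log(1/\varepsilon))=O(K_p)$. Since $1/\theta=O(\sqrt\kappa)$, the step count is $O(\kappa\log(1/\varepsilon))$.

Otherwise, lower $b$ if necessary so that $4^b/\kappa\le2^{20}/\varepsilon^2$, and iterate Theorem 7. Each epoch multiplies the bound on the gap by at most $(\kappa/4^b)^{1/2}$. If $b$ was lowered, one epoch suffices. This gives both stated counts.

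For (b) and (c), Theorem 8 rules out every $K$ with $\rho^{2K}>8\varepsilon$. Since $8\varepsilon\le\sqrt\varepsilon$, the number of epochs is at least

$$\max\Big\{1,\ \frac{\log(1/\varepsilon)}{4\log(1/\rho)}\Big\}.$$

Write $1/\rho=1+\xi$ and $X=288\cdot4^b/(\kappa-1)$. For $k=2$, equation (1) gives $\xi=X^{1/2}$. For $k=3$, it gives $\xi^3/(1+\xi)=X$. Then $\xi\le\max\{(2X)^{1/3},(2X)^{1/2}\}$, and so $1+\xi\le(1+(2X)^{1/3})^{3/2}$. In both cases,

$$\log(1/\rho)=O\big(\log(1+(4^b/\kappa)^{1/k})\big).$$

It remains to check the dimensions. We have $1/\gamma\le\sqrt\kappa/2$. In (b) we may assume $K\le Q$, so $m\le Q+\sqrt\kappa$. In (c) we only use values of $K$ with $\rho^{-2K}\le1/\varepsilon$. The factor $\rho^{-2\lceil1/\gamma\rceil}$ is $O(1)$ if $\rho\ge1/2$, and otherwise equals $\rho^{-4}=2^{O(b)}$. Hence $m\le\omega^{-2}\le\mathrm{poly}(\kappa,2^b,1/\varepsilon)$. ■

### A.3 Fixed-Point Deltas

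In this subsection $d\ge2$, $s\ge8$ and $de^{-s^2}\le1/6$. Let $\varphi$ be the density of $s\zeta$, where $\zeta$ is standard Gaussian in $\mathbb R^d$. The *discrete Gaussian* on $v+\mathbb Z^d$ gives $\xi$ the mass $\varphi(\xi)/W(v)$, where $W(v)=\sum_{\xi\in v+\mathbb Z^d}\varphi(\xi)$.

By Poisson summation, $W(v)=\prod_jW_1(v_j)$ with $W_1(t)=\sum_{l\in\mathbb Z}e^{-2\pi^2s^2l^2}\cos(2\pi lt)$. Thus

$$|W_1-1|\le3e^{-s^2},\qquad|W-1|\le6de^{-s^2}\le1 . \tag{13}$$

Completing the square gives

$$\mathbf E[e^{t\xi_j}]=e^{t^2s^2/2}\,\frac{W_1(v_j-ts^2)}{W_1(v_j)}\le2e^{t^2s^2/2}.$$

Therefore

$$\Pr[|\xi_j|\ge t]\le4e^{-t^2/(2s^2)},\qquad\mathbf E\|\xi\|^2\le8s^2d . \tag{14}$$

**Lemma 13** *Let $\phi:\mathbb R^d\to\mathbb R^d$ be $1$-Lipschitz with $\phi(0)=0$. Let $U$ be a uniform orthogonal matrix, and let $v$ be independent and uniform on $[0,1)^d$. Let $\bar\phi(U,v)$ be the mean of $\phi(U\xi)$ for $\xi$ discrete Gaussian on $v+\mathbb Z^d$. Then*

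$$\mathbf E\big\|\bar\phi(U,v)-\mathbf E[\phi(s\zeta)]\big\|^2=O\big(s^3d^2(e^{-s^2}+2^{-2d/3})\big).$$

**Proof** Let $Y(v)=W(v)\bar\phi(U,v)=\sum_{\xi\in v+\mathbb Z^d}\varphi(\xi)\phi(U\xi)$. By (13) and (14), $\|Y-\bar\phi\|^2\le48s^2d^2e^{-s^2}$, so it suffices to treat $Y$.

The Fourier coefficients of the periodic function $Y$ are

$$Y_l=\mathbf E_\zeta\big[\phi(s\zeta)\,e^{-2\pi\mathrm is\langle Ul,\zeta\rangle}\big],\qquad l\in\mathbb Z^d .$$

In particular $Y_0=\mathbf E[\phi(s\zeta)]$. By Parseval's identity, we must bound $\sum_{l\ne0}\mathbf E_U\|Y_l\|^2$. Put $R=2^{d/3}$.

*High frequencies.* The function $Y$ is Lipschitz. By (13) and (14), its Jacobian has Frobenius norm at most

$$\sum_{\xi\in v+\mathbb Z^d}\varphi(\xi)\big(\sqrt d+\|\xi\|^2/s^2\big)\le18d$$

almost everywhere. Parseval's identity for the Jacobian gives $\sum_{\|l\|>R}\|Y_l\|^2\le9d^2/R^2$.

*Low frequencies.* Fix $l\ne0$, so that $Ul/\|l\|$ is uniform on the unit sphere. Consider the operator

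$$(\mathcal Tg)(u)=\mathbf E_\zeta\big[g(\zeta)\,e^{-2\pi\mathrm is\|l\|\langle u,\zeta\rangle}\big]$$

from Gaussian $L^2$ to $L^2$ of the uniform probability measure on the sphere. The kernel of $\mathcal T\mathcal T^*$ is $\exp(-2\pi^2s^2\|l\|^2\|u-u'\|^2)$. It is symmetric and nonnegative, with constant row integrals, so Schur's test bounds the norm by that integral.

Let $X$ be the distance between two independent uniform unit vectors. Apply this bound to each coordinate of $\phi(s\zeta)$, and use $\mathbf E\|\phi(s\zeta)\|^2\le s^2d$. We get

$$\sum_{0<\|l\|\le R}\mathbf E_U\|Y_l\|^2\le s^2d\;\mathbf E[\Sigma(X)],\qquad\Sigma(X)=\sum_{0<\|l\|\le R}e^{-2\pi^2s^2X^2\|l\|^2}.$$

If $X\ge1/4$, then $\Sigma(X)\le(1+3e^{-s^2})^d-1\le6de^{-s^2}$.

For the other case, let $X'=\max\{X,1/(sR)\}$. For $\|l\|\le R$, we have $2\pi^2s^2X^2\|l\|^2+1\ge s^2X'^2\|l\|^2$. If $X<1/4$, then $X'\le1/4$, and

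$$\Sigma(X)\le e\Big(1+\frac{\sqrt\pi}{sX'}\Big)^d\le e\,(2X')^{-d}.$$

Lemma 10 gives $\Pr[X\le t]\le t^{d-1}$, so

$$\mathbf E[X'^{-d}]\le\int_{1/(sR)}^\infty d\,t^{-d-1}\,t^{d-1}\,\mathrm dt=dsR .$$

The low frequencies therefore contribute at most $s^2d\,(6de^{-s^2}+e\,ds\,2^{-2d/3})$. Adding the contributions proves the lemma. ■

**Proof of Theorem 9** Take

$$\theta=\min\{1,(4^b/(C^2\Lambda^2\kappa))^{1/3}\},\qquad J=\lceil\log_{4/3}(10/\varepsilon)\rceil .$$

This gives the stated number of epochs. Since $\theta\ge\kappa^{-1/3}$, ABC makes at most $Q_0=O(\kappa\log(1/\varepsilon))$ calls to $\mathrm{Grad}$, with a constant independent of $C$. Take $s=C_1\sqrt\Lambda$ and $Q_1=\lceil C_1\kappa dQ_0\rceil$ for a large absolute constant $C_1$. The number of inner steps is at most $Q_0Q_1=O(d\kappa^3\log^2(1/\varepsilon))$.

For the analysis, let runs continue after an overflow. Let $F(y)=\mathbf E[f(y+\sigma\zeta)]$. The *ideal run* draws $U$, $u$ and all samples as the real run does, but its routine returns $\nabla F(y)+\nu\zeta$ at $y=o+\delta$. Its sequence of triples $(o,\delta,\Gamma)$ is independent of $(U,u)$.

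*The ideal run converges.* We have $f\le F\le f+L\sigma^2d/2=f+\Gamma/512$. Since $F$ is convex, $L$-smooth and at least $f^*$,

$$\mathbf E\|g\|^2=\|\nabla F(y)\|^2+L\Gamma\le2L(F(y)-f^*)+L\Gamma .$$

So Assumption 4 holds. By Theorem 5 and Markov's inequality, the ideal run finds an $\varepsilon$-solution with probability at least $9/10$.

*The ideal run rarely overflows.* Write $n=\xi+c-u$, where $\xi$ is discrete Gaussian on $(u-c)+\mathbb Z^d$. Given $(o,\delta,\Gamma)$, the vector $c$ is rotationally invariant, and

$$\|c\|/\sqrt d\le r/(h\sqrt d)=s\sqrt{512\,\theta^3\kappa}.$$

The run samples at most $dQ_0Q_1=e^{O(\Lambda)}$ coordinates. By Lemma 10, (14) and a union bound, with probability at least $9/10$ they all satisfy

$$|n_j|\le C_2\Lambda\big(1+\sqrt{\theta^3\kappa}\big)\le2C_2\,2^b/C,$$

where $C_2$ depends only on $C_1$. This is less than $2^{b-1}$ once $C>4C_2$.

*The two runs are close.* Condition on the triple $(o,\delta,\Gamma)$ of one call in the ideal run. The shift $(u-c)\bmod1$ is uniform and independent of $U$, and the query point is $y+hU\xi$. Apply Lemma 13 to

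$$\phi(\xi)=\frac{\nabla f(y+h\xi)-\nabla f(y)}{Lh}.$$

Since $\nu^2=256L^2s^2h^2$, this gives

$$\nu^{-2}\,\mathbf E\big\|\mathbf E[\hat g\mid U,u]-\nabla F(y)\big\|^2=O\big(sd^2(e^{-s^2}+2^{-2d/3})\big).$$

Given $(U,u)$, one repetition has variance at most

$$L^2h^2\,\mathbf E\|n\|^2=O(L^2(r^2+\sigma^2d))=O(\kappa d\nu^2).$$

So the variance of $\hat g$ is $O(\nu^2/(C_1Q_0))$. Choose $C_1$ and then $C$ large enough, recalling that $d\ge C\Lambda$. Then

$$\mathbf E\|\hat g-\nabla F(y)\|^2\le\nu^2/(25Q_0).$$

Now compare the joint laws of $U$, $u$, the samples and the returned gradients in the two runs. Given the history, they differ only in the law of each returned gradient. That law is Gaussian with covariance $\nu^2I$, with mean $\nabla F(y)$ in the ideal run and $\hat g$ in the real run. The chain rule for relative entropy gives

$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})=\mathbf E_{\text{ideal}}\sum_{\text{calls}}\frac{\|\hat g-\nabla F(y)\|^2}{2\nu^2}\le\frac1{50}.$$

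By Pinsker's inequality, the total variation distance is at most $1/10$. The real run therefore finds an $\varepsilon$-solution without overflow with probability at least $7/10$. ■

## References

C. R. Aberger, C. De Sa, M. Leszczynski, A. Marzoev, K. Olukotun, C. Ré, and J. Zhang. High-accuracy low-precision training. Manuscript, 2019.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. In *STOC*, 2021.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*, 2019.

Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In *NeurIPS*, 2020.

Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford. Optimal and adaptive Monteiro-Svaiter acceleration. In *NeurIPS*, 2022.

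Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian. ReSQueing parallel and private stochastic convex optimization. In *FOCS*, 2023.

J. Chee, Y. Cai, V. Kuleshov, and C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. In *NeurIPS*, 2023.

C. De Sa, M. Leszczynski, J. Zhang, A. Marzoev, C. R. Aberger, K. Olukotun, and C. Ré. High-accuracy low-precision training. arXiv:1803.03383, 2018.

O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146, 2014.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

R. Dorfman, S. Vargaftik, Y. Ben-Itzhak, and K. Y. Levy. DoCoFL: Downlink compression for cross-device federated learning. In *ICML*, 2023.

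J. C. Duchi, P. L. Bartlett, and M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22(2), 2012.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

Y. Feng, P. Indyk, M. Kapralov, D. Krachun, and B. Prokhorov. DASHQuant: Provable quantization with a single randomized Hadamard transform. arXiv:2605.13810, 2026.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31(1), 2015.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*, 2013.

D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 37(1), 2007.

P. Micikevicius et al. Mixed precision training. In *ICLR*, 2018.

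R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23(2), 2013.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4), 1994.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*, 12(4), 1964.

Z. Wang and M. W. Mahoney. Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074, 2026.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

G. Yang, T. Zhang, P. Kirichenko, J. Bai, A. G. Wilson, and C. De Sa. SWALP: Stochastic weight averaging in low-precision training. In *ICML*, 2019.

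P. Zamirai, J. Zhang, C. R. Aberger, and C. De Sa. Revisiting BFloat16 training. arXiv:2010.06192, 2020.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
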